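# Competitive Division of Chores in Smoothed Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the division of $m$ divisible chores among $n$ agents with additive disutilities and arbitrary budgets. Brânzei and Sandomirskiy showed that an exact competitive allocation can be computed in polynomial time when $k=\min\{n,m\}$ is constant. The general problem was recently proved to be CLS-complete.

We show that the problem becomes much easier when the disutilities contain a little noise. Suppose that they are independent and have unimodal densities on $(0,1]$ bounded by $\phi$. We give a randomized algorithm, in the real-number model, that finds an exact competitive allocation of the realized instance with probability at least $1-\varepsilon$. Its expected number of operations is $N^{O(1+\log k/\log\log N)}$, where $N$ is of order $\max\{nm,\phi,1/\varepsilon\}$. This is quasi-polynomial for all $n$ and $m$, and polynomial when $k$ is polylogarithmic in $N$. A polynomial bound for all $n$ and $m$ remains open.

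The algorithm reads the disutilities in blocks of digits. Before reading a block, it adjusts the prices on random guesses of that block. A potential argument shows that the true block then hardly moves the prices. The block therefore acts as fresh noise and removes most of the remaining near-ties.

## List of Symbols

| Symbol | Meaning |
|---|---|
| $n,\ m,\ k$ | numbers of agents and chores, and their minimum |
| $d,\ b$ | disutilities and budgets, both positive |
| $\mathcal P$ | positive price vectors whose coordinates sum to one |
| $c\oplus t$ | the matrix with entries $c_{ij}+t_j$ |
| $G_\eta(c,p)$ | graph of agent–chore pairs with slack at most $\eta$ |
| $\pi_D(C)$ | product of disutility ratios along a cycle $C$ |
| $\Phi_c,\ \mathrm{Next}_c$ | the potential and the price update |
| $\sigma_\ell,\ D^\ell$ | precision at level $\ell$, and $D$ rounded down to it |

## 1 Introduction

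A standard way to divide resources without money is to simulate a market. Each agent receives an artificial budget, and prices are chosen so that individually optimal bundles clear the market. With equal budgets, the outcome is envy-free and Pareto optimal [Var74]. For goods with additive utilities, it solves a convex program [EG59] and can be computed in strongly polynomial time [Orl10].

Bogomolnaia, Moulin, Sandomirskiy, and Yanovskaya [BMSY17, BMSY19] extended this competitive rule to chores. Fairness and efficiency survive, but convexity does not, and there may be exponentially many equilibria. Brânzei and Sandomirskiy [BS24] compute all competitive utility profiles in $O(\max\{n,m\}^{k(k-1)/2+3})$ operations for fixed $k=\min\{n,m\}$. They ask whether one equilibrium can be found efficiently when both $n$ and $m$ grow. That problem is now known to be CLS-complete [KMN26, LMT+26].

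Experiments look very different: random instances with hundreds of agents and chores are solved exactly and quickly [CKMN24]. We are not aware of an earlier subexponential bound for such instances, even for independent uniform disutilities with $n=m$. We prove a quasi-polynomial bound, which also holds for small random perturbations of an arbitrary instance.

### 1.1 Our Contributions

Let $d_{ij}>0$ be the disutility of agent $i$ for chore $j$. Call a random matrix $d$ *$\phi$-smooth* if its entries are independent and each has a unimodal density on $(0,1]$ bounded by $\phi$. Different entries may have different densities. For example, an adversary may confine each entry to an interval of length $1/\phi$, on which it is uniform.

**Theorem 1 (Main Theorem).** *Fix arbitrary budgets $b$, let $d$ be a $\phi$-smooth $n\times m$ matrix, and let $\varepsilon\in(0,1)$. Put $k=\min\{n,m\}$ and $N=\lceil\max\{nm,\phi,1/\varepsilon,2^{11}\}\rceil$. There is a randomized algorithm in the real-number model that receives $d,b,N$ and has the following properties.*

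- *It outputs either "fail" or an exact competitive allocation for $(d,b)$ together with its prices.*
- *On every input, its expected number of operations is $N^{O(1+\log k/\log\log N)}$.*
- *It fails with probability at most $\varepsilon$, over the draw of $d$ and its own random choices.*

The exponent, which is quadratic in $k$ in [BS24], thus becomes sublogarithmic in $k$ for smooth instances. It is constant when $k\le(\log N)^{O(1)}$. The algorithm need not know the densities. Unlike the algorithm of [BS24], it finds only one equilibrium.

**Corollary 2.** *Fix budgets, a matrix $\bar d\in[0,1]^{n\times m}$, and $\sigma,\varepsilon\in(0,1)$. For all matrices in the box $\bar d+(0,\sigma]^{n\times m}$ outside an $\varepsilon$-fraction of its volume, a zero-error randomized algorithm finds an exact competitive allocation in an expected $N^{O(1+\log k/\log\log N)}$ real-number operations. Here $N=\lceil\max\{nm,2/\sigma,2/\varepsilon,2^{11}\}\rceil$.*

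***Overview of the algorithm.*** The basic step updates the prices by solving a transportation problem. Its fixed points are competitive prices, and it never decreases a certain potential. Iterating it soon produces prices that move very little. The difficulty is to make them stop.

Connect each agent to the chores that are almost optimal for her at the current prices. If this graph is a forest, two sufficiently short steps must end at the same prices, which are then competitive. A cycle in the graph requires a product of disutility ratios to be close to one. This is unlikely for any fixed cycle. However, there are exponentially many cycles, and the current prices depend on the very disutilities whose randomness we want to use.

We break this dependence by reading $d$ in blocks of digits. Before reading a block, the algorithm runs many *rehearsals*, which are recursive runs on random guesses of the unread digits. After each rehearsal it randomly rescales the chores and keeps the better of the old and the new prices. If rehearsals often moved the prices far, this choice would raise the potential by more than its range permits. Hence a typical rehearsal moves the prices very little, and so does the run on the true digits.

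It follows that the next graph of almost optimal chores lies inside the current one, which does not depend on the unread digits. We can then take a union bound inside that graph alone. The number of independent cycles first drops below $k$, and each further block divides it by $\log_2N$.

***Our method and existing techniques.*** The price update is the difference-of-convex iteration of Chen, Jiang, and So [CJS24] without its quadratic regularizer. Their formulation derives from the program of [CKMN24]. Our potential is the chores analog of Shmyrev's objective for goods [Shm09]. The description of degeneracy through products along cycles comes from [BMSY19, BS24].

Two further ideas have precedents in other areas. In online learning, a random-walk perturbation makes the best decision change rarely [DLN13]. In adaptive data analysis, one limits what a computation learns about its input in order to reuse the input's randomness [DFH+15]. Our contribution is a recursion that makes a non-convex search stable at all precisions at once, and the use of this stability to eliminate degeneracy.

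***Applications to fair division.*** Budgets are not perturbed. With equal budgets, the output is therefore exactly envy-free and Pareto optimal for the realized disutilities. The rounding in [BS24, Section 7] can also be applied to the output, which gives their guarantees for indivisible chores under the hypotheses of Theorem 1.

**Organization of the paper.** Section 2 contains the definitions. Section 3 gives the algorithm and derives Theorem 1 from four lemmas, which are proved in Sections 4–7. Section 8 lists open questions.

### 1.2 Related Work

**Competitive division of chores.** Exact polynomial algorithms are known for a fixed number of agents or items [BS24, GM20], and for disutility matrices of rank two [KMN26]. Approximate equilibria can be computed in time polynomial in the inverse accuracy [BCM22, CGMM22, CKMN24]. An approximate equilibrium may nevertheless be far from every exact one [CKMN24]. The method of [CJS24] converges linearly to an exact equilibrium, with constants that depend on the instance.

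**Smoothed analysis.** Smoothed analysis was introduced by Spielman and Teng [ST04]. Our input model is the bounded-density model of Beier and Vöcking [BV06], restricted to unimodal densities. Noise does not always help equilibrium computation: two-player Nash equilibria remain hard under inverse-polynomial perturbations [CDT09].

Positive results include a polynomial bound for the successive shortest path algorithm [BCM+15] and a quasi-polynomial bound for local Max-Cut [ER17]. In the former setting, the supplies and capacities do not depend on the random costs. In ours, the demands of the transportation problem are the prices, which do.

## 2 Preliminaries

All norms are maximum norms unless indicated otherwise. Logarithms of vectors and matrices are taken entrywise.

### 2.1 The competitive rule

There is one unit of each chore. Agent $i$ has disutility $\sum_jd_{ij}z_{ij}$ for a bundle $z_i$ and must earn $b_i>0$. We normalize $\sum_ib_i=1$. Our disutilities, budgets, and prices are the absolute values of those in [BS24].

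Let $\mathcal P=\{p\in\mathbb R^m_{>0}:\sum_jp_j=1\}$. An allocation $z\ge0$ with $\sum_iz_{ij}=1$ for all $j$ is *competitive* at prices $p\in\mathcal P$ if, for every agent $i$,
$$\sum_jp_jz_{ij}=b_i,\qquad z_{ij}>0\ \Longrightarrow\ \frac{d_{ij}}{p_j}=\min_l\frac{d_{il}}{p_l}.$$

### 2.2 Almost optimal chores and cycles

All graphs are bipartite on the $n$ agents and $m$ chores, and all cycles are simple. The *rank* of a graph is the number of edges outside a maximal forest. A graph has rank zero exactly when it is a forest.

For a matrix $c$ of log-disutilities and $p\in\mathcal P$, define the *slack*
$$\mathrm{sl}_{ij}(c,p)=c_{ij}-\ln p_j-\min_l(c_{il}-\ln p_l)\ \ge0 .$$
Let $G_\eta(c,p)$ be the graph of pairs with slack at most $\eta$. Directly from the definition,
$$|\mathrm{sl}_{ij}(c,p)-\mathrm{sl}_{ij}(c',p')|\le2\|c-c'\|+2\|\ln p-\ln p'\|.\tag{1}$$
We call $p$ *basic* for $c$ if $G_0(c,p)$ is connected.

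For $t\in\mathbb R^m$, write $c\oplus t$ for the matrix $(c_{ij}+t_j)$. We call $t$ a *tilt*. It multiplies all disutilities for chore $j$ by $e^{t_j}$.

For a positive matrix $D$ and a cycle $C=(i_1,j_1,\dots,i_h,j_h,i_{h+1}=i_1)$, put
$$\pi_D(C)=\prod_{a=1}^h\frac{D_{i_aj_a}}{D_{i_{a+1}j_a}}.$$
A graph is *$\zeta$-flat for $D$* if all its cycles satisfy $|\ln\pi_D(C)|\le\zeta$. Terms that depend only on an agent or only on a chore cancel around a cycle. Hence $\ln\pi_D(C)$ is the alternating sum of the slacks along $C$. Since $h\le k$,
$$G_\eta(\ln D\oplus t,\,p)\ \text{ is $k\eta$-flat for $D$, for all $t$ and $p$.}\tag{2}$$

### 2.3 The potential and the price update

For $q\in\mathcal P$, consider the transportation problem
$$T_c(q)=\min\Big\{\sum_{i,j}c_{ij}f_{ij}\ :\ f\ge0,\ \ \sum_jf_{ij}=b_i,\ \ \sum_if_{ij}=q_j\Big\}.$$
Its dual maximizes $\sum_ib_ix_i+\sum_jq_jy_j$ subject to $x_i+y_j\le c_{ij}$. Adding a constant to $x$ and subtracting it from $y$ changes nothing, so we may take $y=\ln p$ with $p\in\mathcal P$. Thus
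$$T_c(q)=\max_{p\in\mathcal P}\Big\{F_c(p)+\sum_jq_j\ln p_j\Big\},\qquad F_c(p)=\sum_ib_i\min_j(c_{ij}-\ln p_j).\tag{3}$$
Let $\mathrm{Next}_c(q)$ be a basic maximizer in (3), chosen by the deterministic procedure of Section 4.

The *potential* is
$$\Phi_c(q)=T_c(q)-\sum_jq_j\ln q_j .$$
Every feasible flow has column sums $q$, so a tilt acts linearly:
$$\Phi_{c\oplus t}(q)=\Phi_c(q)+\langle t,q\rangle.\tag{4}$$

### 2.4 The model of computation

The inputs have continuous distributions, so we use the real-number model. An addition, subtraction, multiplication, division, comparison, or uniform draw from $[0,1)$ counts as one operation. Logarithms and exponentials are not primitive operations. The algorithm stores $e^{t_j}$ and $e^{c_{ij}}$, although we describe it in terms of $t$ and $c$.

## 3 Computing a Competitive Allocation

### 3.1 The algorithm

We use the parameters
$$K=N^{40},\qquad M=K^2,\qquad L=2+\Big\lceil\frac{\log_2k}{\log_2\log_2N}\Big\rceil,$$
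$$\sigma_\ell=N^{-12}K^{-\ell},\qquad\lambda_\ell=\ln(1+N^6\sigma_\ell)\qquad(1\le\ell\le L).$$
They satisfy
$$L\le N/8,\qquad M^\ell\sigma_\ell^2=N^{-24},\qquad\tfrac12N^6\sigma_\ell\le\lambda_\ell\le N^6\sigma_\ell.\tag{5}$$
For a matrix $D$, let $D^\ell$ be obtained by rounding each entry down to a multiple of $\sigma_\ell$. The grids are nested, so $D^\ell$ determines $D^1,\dots,D^{\ell-1}$.

The next two procedures call each other. Each receives a level $\ell$, a matrix $X$ on the grid of step $\sigma_\ell$, a tilt $t$, and prices $q$. Each returns a new tilt and new prices.

> **Procedure** $\mathrm{Phase}(\ell,X,t,q)$
>
> 1. Draw an integer $J\ge0$ with $\Pr[J=i]=\frac1{M+1}\big(\frac M{M+1}\big)^i$. Its mean is $M$.
> 2. Repeat $J$ times: $(t,q)\leftarrow\mathrm{Rehearse}(\ell,X,t,q)$.
> 3. Return $(t,q)$.

> **Procedure** $\mathrm{Rehearse}(\ell,X,t,q)$
>
> 1. Let $Y=X+\sigma_\ell U$, where $U$ has independent uniform entries in $[0,1)$.
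> 2. If $\ell<L$, let $(t',q')=\mathrm{Phase}(\ell+1,Y^{\ell+1},t,q)$. If $\ell=L$, apply $\mathrm{Next}_{\ln Y\oplus t}$ twice starting from $q$, let $q'$ be whichever of the two iterates is farther from $q$, and let $t'=t$.
> 3. Draw $\kappa$ uniformly from $\{-1,1\}^m$ and put $t''=t'+\lambda_\ell\kappa$.
> 4. Let $V=\Phi_{\ln X\oplus t''}(q')-\Phi_{\ln X\oplus t''}(q)$. Compute a number $\tilde V\in[V-\sigma_\ell^2,\,V]$.
> 5. Return $(t'',q')$ if $\tilde V>0$, and $(t'',q)$ otherwise.

The numbers $J$ determine the tree of calls, and the signs $\kappa$ then determine every tilt. None of this depends on the matrices or the prices. We can therefore compute the final tilt in advance and compensate for it.

> **Algorithm 1.** Input: $d,b,N$.
>
> 1. Draw the collection $\omega$ of all random choices $J,U,\kappa$ needed in Step 4. Compute all tilts that will occur there, and let $t^*$ be the last one.
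> 2. Put $D_{ij}=d_{ij}e^{-t^*_j}$.
> 3. Fail if some tilt has norm above $N^{-4}$, or if some entry of $D$ lies outside $[N^{-4},1)$.
> 4. Let $t^0=0$ and $q^0=(1/m,\dots,1/m)$. For $\ell=1,\dots,L$, let $(t^\ell,q^\ell)=\mathrm{Phase}(\ell,D^\ell,t^{\ell-1},q^{\ell-1})$. Thus $t^L=t^*$.
> 5. Let $c^*=\ln D\oplus t^*$, $\ p'=\mathrm{Next}_{c^*}(q^L)$, and $p''=\mathrm{Next}_{c^*}(p')$.
> 6. If $p'\ne p''$, fail. Otherwise, take an optimal flow $f$ for $T_{c^*}(p')$ and output the prices $p'$ and the allocation $z_{ij}=f_{ij}/p'_j$.

### 3.2 Four lemmas

The first lemma collects the properties of the price update.

**Lemma 3.** *Let $c=\ln D$ for a positive matrix $D$, and let $q\in\mathcal P$. An optimal flow $f$ for $T_c(q)$ and a basic maximizer $p=\mathrm{Next}_c(q)$ can be computed from $D,b,q$ in $\mathrm{poly}(n,m)$ operations. Moreover:*

*(a) $\Phi_c(p)\ge\Phi_c(q)$;*

*(b) if $p=q$, then $z_{ij}=f_{ij}/p_j$ is competitive for $(D,b)$ at prices $p$;*

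*(c) every coordinate of $p$ is at least $\min_{i,j}D_{ij}\big/\big(m\max_{i,j}D_{ij}\big)$.*

In Algorithm 1, the matrix $D$ depends on $\omega$. We analyze instead an *ideal experiment*, in which Step 2 draws $D$ independently of $\omega$. Its entries are independent, and the density of $D_{ij}$ is that of $d_{ij}$ averaged over each interval of the grid of step $\sigma_1$. For every $\ell\le L$, the ideal experiment has the following property:

$$\text{given $\omega$ and $D^\ell$, the $D_{ij}$ are independent and uniform on }[D^\ell_{ij},\,D^\ell_{ij}+\sigma_\ell).\tag{6}$$

In this experiment we carry out Steps 4 and 5 whenever all entries of $D$ are at least $N^{-4}$, even if some tilt is large. This condition depends only on $D^1$, because $N^{-4}$ is a multiple of $\sigma_1$.

**Lemma 4.** *The expected number of rehearsals of level $\ell$ is at most $2M^\ell$. With probability at least $1-N^{-2}$, all tilts have norm at most $N^{-4}$. The laws of $(\omega,D)$ in Algorithm 1 and in the ideal experiment are within total variation distance $3N^{-2}$.*

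The third lemma says that unread digits move the prices very little. The factor $N^{19}$ is the same at all levels. Put
$$R_\ell=\|q^{\ell+1}-q^\ell\|\quad(1\le\ell<L),\qquad R_L=\max\{\|p'-q^L\|,\ \|p''-q^L\|\}.$$

**Lemma 5.** *In the ideal experiment, condition on any value of $D^1$ whose entries are at least $N^{-4}$. Then $\mathbb E\,R_\ell\le N^{19}\sigma_\ell$ for $\ell=1,\dots,L$.*

The last lemma limits how degenerate a fixed graph can be under fresh noise.

**Lemma 6.** *Let $\Gamma$ be a fixed graph of rank $r$. Suppose the variables $\ln D_{ij}$ are independent and have densities at most $1/\sigma$. For every integer $s\ge1$, the probability that $\Gamma$ has a subgraph of rank at least $s$ that is $\zeta$-flat for $D$ is at most*
$$\min\{8^r,\ (nm)^{2k+2s}\}\cdot(2\zeta/\sigma)^s .$$

### 3.3 Proof of Theorem 1

*Correctness.* By Step 2, $c^*=\ln d$. If $p''=p'$, Lemma 3(b) shows that the output is competitive for $(d,b)$.

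*Running time.* Suppose that the test in Step 3 is passed. Every tilted disutility matrix used afterwards has entries in $[N^{-4}e^{-N^{-4}},\,e^{N^{-4}}]$. Every price vector used is either $q^0$ or an output of $\mathrm{Next}$. By Lemma 3(c),
$$\text{all prices are at least }1/(2N^5)\ge N^{-6}.\tag{7}$$

To compute $\tilde V$, solve two transportation problems and approximate logarithms of numbers in $[N^{-6},2]$ to accuracy $\sigma_\ell^2/8$. This gives $V$ within $\sigma_\ell^2/2$, and we subtract $\sigma_\ell^2/2$. The logarithms, and the rounding of matrices, take a number of operations polynomial in $nm$ and $\log(1/\sigma_L)$.

Hence a rehearsal costs $\mathrm{poly}(N)$ operations apart from its recursive calls. By Lemma 4, the expected total, including Step 1, is
$$M^L\,\mathrm{poly}(N)=N^{O(1+\log k/\log\log N)}.$$

*Probability of success.* Whether the algorithm succeeds is a function of $(\omega,D)$. We bound the failure probability in the ideal experiment and add $3N^{-2}$ at the end.

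First, we exclude three events, each of probability at most $N^{-2}$.

1. Some tilt has norm above $N^{-4}$. This is covered by Lemma 4.
2. Some entry of $D$ is below $N^{-4}$. This has probability at most $nm\phi N^{-4}$.
3. All entries are at least $N^{-4}$, but $R_\ell>N^{22}\sigma_\ell$ for some $\ell$. By Lemma 5 and Markov's inequality, this has probability at most $LN^{-3}$.

Outside the second event, define
$$c^\ell=\ln D^\ell\oplus t^*,\qquad\eta_\ell=N^{29}\sigma_\ell,\qquad\Gamma_\ell=G_{\eta_\ell}(c^\ell,q^\ell),$$
and let $r_\ell$ be the rank of $\Gamma_\ell$. The graph $\Gamma_\ell$ is determined by $\omega$ and $D^\ell$. Since the entries are at least $N^{-4}$,
$$\|c^{\ell+1}-c^\ell\|\le N^4\sigma_\ell\quad(\ell<L),\qquad\|c^*-c^\ell\|\le N^4\sigma_\ell.\tag{8}$$

*The graphs are nested.* Suppose that none of the three events occurs, and let $\ell<L$. By (7), $\|\ln q^{\ell+1}-\ln q^\ell\|\le N^{28}\sigma_\ell$. By (1) and (8), the slacks at $(c^\ell,q^\ell)$ and at $(c^{\ell+1},q^{\ell+1})$ differ by at most
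$$4N^{28}\sigma_\ell\le\eta_\ell-\eta_{\ell+1}.$$
In the same way, the slacks at $(c^*,p')$ and at $(c^*,p'')$ are within $\eta_L$ of those at $(c^L,q^L)$. Therefore
$$\Gamma_1\supseteq\Gamma_2\supseteq\dots\supseteq\Gamma_L\supseteq G_0(c^*,p')\cup G_0(c^*,p'').\tag{9}$$

*The ranks decrease.* A cycle has at most $2k\le N$ edges. By (2) and (8), every cycle $C$ of $\Gamma_{\ell+1}$ satisfies
$$|\ln\pi_D(C)|\le k\eta_{\ell+1}+2kN^4\sigma_{\ell+1}\le N^{30}\sigma_{\ell+1}=:\zeta_\ell.$$
Thus $\Gamma_{\ell+1}$ is $\zeta_\ell$-flat for $D$.

Put $s_1=k$, and put $s_\ell=\lfloor r_\ell/\log_2N\rfloor+1$ for $2\le\ell<L$. Let $B_\ell$ be the event that $\Gamma_\ell$ is defined and has a subgraph of rank at least $s_\ell$ that is $\zeta_\ell$-flat for $D$.

To bound its probability, condition only on $\omega$ and $D^\ell$. This fixes $\Gamma_\ell$ and $s_\ell$. By (6) and $D_{ij}<1$, the variables $\ln D_{ij}$ are independent with densities at most $1/\sigma_\ell$. Also, $2\zeta_\ell/\sigma_\ell=2N^{-10}\le N^{-9}$. Lemma 6 therefore bounds the conditional probability of $B_1$ by
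$$N^{4k}N^{-9k}\le N^{-5},$$
and that of $B_\ell$, for $\ell\ge2$, by
$$8^{r_\ell}N^{-9s_\ell}\le N^{3s_\ell}N^{-9s_\ell}\le N^{-6}.$$
We exclude all these events at a further cost of at most $N^{-2}$.

Now (9) gives $r_2<k$, and $r_{\ell+1}\le r_\ell/\log_2N$ for $2\le\ell<L$. By the choice of $L$,
$$r_L<k/(\log_2N)^{L-2}\le1.$$
Hence $\Gamma_L$ is a forest.

*The prices stop.* The vectors $p'$ and $p''$ are basic, so $G_0(c^*,p')$ and $G_0(c^*,p'')$ are connected. Both lie in the forest $\Gamma_L$, so they are the same spanning tree. If an agent $i$ is adjacent to chores $j$ and $l$ in this tree, then
$$p'_j/p'_l=e^{c^*_{ij}-c^*_{il}}=p''_j/p''_l.$$
Connectivity and normalization give $p'=p''$.

The ideal experiment thus fails with probability at most $4N^{-2}$. Algorithm 1 fails with probability at most $7N^{-2}\le\varepsilon$. ∎

**Proof of Corollary 2.** A uniform point of the box, divided by two, is $(2/\sigma)$-smooth and has the same competitive allocations. Apply Theorem 1 with failure probability $\varepsilon/2$. By Markov's inequality, the matrices on which the algorithm fails with probability above $1/2$ occupy at most an $\varepsilon$-fraction of the box. On every other matrix, repeating the algorithm until it succeeds at most doubles the expected cost. ∎

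## 4 Updating Prices by Transportation Problems

**Proof of Lemma 3.** Orlin's algorithm [Orl93] finds optimal primal and dual solutions of a transportation problem in a number of operations polynomial in the number of nodes. It only adds, subtracts, and compares costs. For the costs $\ln D_{ij}$, we carry out these operations by multiplying, dividing, and comparing their exponentials.

Let $f$ and $(x,y)$ be the resulting solutions. Call a pair *tight* if $x_i+y_j=c_{ij}$. Suppose that the graph of tight pairs is disconnected, and pick a component. Add $h$ to $x_i$ for its agents and subtract $h$ from $y_j$ for its chores. Some agent–chore pair has exactly one end in the component. We can thus move $h$ away from zero, in a suitable direction, until the first such pair becomes tight.

This preserves dual feasibility and keeps the support of $f$ tight, so it preserves optimality. After fewer than $n+m$ repetitions, the tight graph is connected. Normalize $(x,y)$ so that $p=e^y\in\mathcal P$. Every agent has a tight pair, so the tight graph is $G_0(c,p)$. Hence $p$ is a basic maximizer in (3). All ties in this procedure are broken by index.

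(a) By (3), $\Phi_c(q)=F_c(p)-\sum_jq_j\ln(q_j/p_j)$. This is at most $F_c(p)$, since relative entropy is non-negative. Using $p$ as a candidate in formula (3) for $T_c(p)$ gives $F_c(p)\le\Phi_c(p)$.

(b) The flow $f$ has row sums $b$ and column sums $p$, and it is supported on $G_0(c,p)$. These are the conditions for $z$ to be competitive.

(c) Chore $j$ is adjacent in $G_0(c,p)$ to some agent $i$. Hence $p_j\ge p_lD_{ij}/D_{il}$ for every $l$. Choose $l$ with $p_l\ge1/m$. ∎

**Example.** Take the instance of [BS24, Example 1], with disutilities $(1,8)$ and $(1,2)$ and budgets $(1/2,1/2)$. For $q=(1/3,2/3)$, the optimal flow pays the first agent $1/3$ from the first chore and $1/6$ from the second. Her indifference between the chores forces $\mathrm{Next}(q)=(1/9,8/9)$. This vector is a fixed point. In the resulting allocation, she does the first chore and $7/16$ of the second.

Changing the costs by $\sigma$ can change the potential by order $\sigma$. The *difference* between its values at two nearby price vectors is much less sensitive. This is what allows us to compare levels of the recursion.

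**Lemma 7.** *For all matrices $c,c'$ and all $q,q'\in\mathcal P$,*
$$\Big|\big[\Phi_c(q')-\Phi_c(q)\big]-\big[\Phi_{c'}(q')-\Phi_{c'}(q)\big]\Big|\le nm\,\|c-c'\|\,\|q-q'\|.$$

**Proof.** The entropy terms cancel, so it suffices to consider $T$. Let $f$ be optimal for $T_c(q)$, and let $f'$ be optimal for $T_{c'}(q')$.

Regard $f'-f$ as a flow that goes from $i$ to $j$ on positive entries and from $j$ to $i$ on negative ones. It is balanced at every agent. Decompose it into simple directed cycles and simple directed paths that lead from chores with $q'_j<q_j$ to chores with $q'_j>q_j$. The paths have total weight $\frac12\|q'-q\|_1$, and each has at most $2n$ edges.

Let $w$ be the signed matrix formed by the paths. Its row sums are zero, its column sums are $q'-q$, and $\sum_{i,j}|w_{ij}|\le nm\|q'-q\|$. Each $w_{ij}$ lies between $0$ and $f'_{ij}-f_{ij}$. Hence $f+w$ is feasible for $q'$, and $f'-w$ is feasible for $q$. It follows that
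$$T_c(q')+T_{c'}(q)\le\langle c,f+w\rangle+\langle c',f'-w\rangle=T_c(q)+T_{c'}(q')+\langle c-c',w\rangle.$$
This proves one direction of the inequality. Exchanging $c$ and $c'$ proves the other. ∎

## 5 Rehearsals Stabilize the Prices

Throughout this section, $D^1$ is fixed and has entries at least $N^{-4}$. Every untilted matrix $X$ that occurs then has entries in $[N^{-4},1)$, and so
$$-4\ln N\le\Phi_{\ln X}(q)\le\ln N\qquad\text{for all }q\in\mathcal P.\tag{10}$$
Each call makes a finite expected number of bounded changes to the tilt. By (4) and (10), all expectations below are finite.

If $\mathrm{Rehearse}(\ell,X,t,q)$ returns $(t'',\hat q)$, define its *gain* to be
$$\Phi_{\ln X\oplus t''}(\hat q)-\Phi_{\ln X\oplus t''}(q).$$
By Steps 4 and 5 of the procedure,
$$\text{gain}\ge0\qquad\text{and}\qquad\text{gain}\ge\max\{V,0\}-\sigma_\ell^2.\tag{11}$$
Let $\gamma_\ell(X,t,q)$ be the expected gain of this call.

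The geometric length of a phase ties its total progress to the gain of one additional rehearsal.

**Lemma 8.** *If $(\hat t,\hat q)=\mathrm{Phase}(\ell,X,t,q)$, then*
$$\mathbb E\big[\Phi_{\ln X\oplus\hat t}(\hat q)-\Phi_{\ln X\oplus\hat t}(q)\big]=M\cdot\mathbb E\,\gamma_\ell(X,\hat t,\hat q).$$

**Proof.** Continue the rehearsals indefinitely, independently of $J$. Let $(t_{(i)},q_{(i)})$ be the pair after $i$ of them, and put
$$W_i=\Phi_{\ln X\oplus t_{(i)}}(q_{(i)})-\Phi_{\ln X\oplus t_{(i)}}(q),\qquad u_i=\mathbb E\,\gamma_\ell(X,t_{(i)},q_{(i)}).$$
By (4), the difference $W_{i+1}-W_i$ is the gain of rehearsal $i+1$ plus
$$\langle t_{(i+1)}-t_{(i)},\ q_{(i)}-q\rangle.$$
The increment of the tilt has mean zero and is independent of the first $i$ rehearsals. Hence $\mathbb E[W_{i+1}-W_i]=u_i$.

Since $W_0=0$ and $\Pr[J>i]=M\Pr[J=i]$, we obtain
$$\mathbb E\,W_J=\sum_{i\ge0}\Pr[J>i]\,u_i=M\sum_{i\ge0}\Pr[J=i]\,u_i.$$
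This is the claimed identity. ∎

**Proof of Lemma 5.** Put
$$g_\ell=\mathbb E\,\gamma_\ell(D^\ell,t^\ell,q^\ell)\ge0,\qquad\delta_\ell=\mathbb E\,R_\ell,\qquad g_{L+1}=0.$$
Fix $\ell$. For the analysis only, run an additional call $\mathrm{Rehearse}(\ell,D^\ell,t^\ell,q^\ell)$ with fresh randomness. Let $Y,t',q',\kappa,V$ be its variables.

*Step 1: the additional call has the same law as the true continuation.* Condition on $D^\ell$ and on the random choices of the first $\ell$ phases in Step 4 of Algorithm 1. By (6), the matrices $Y$ and $D$ have the same law, and both are independent of all later random choices.

For $\ell<L$, the triple $(Y^{\ell+1},t',q')$ therefore has the same conditional law as $(D^{\ell+1},t^{\ell+1},q^{\ell+1})$. For $\ell=L$, the two iterates computed by the call have the same conditional law as $(p',p'')$. In both cases,
$$\mathbb E\|q'-q^\ell\|=\delta_\ell.$$

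*Step 2: progress at the next level is visible at this one.* Define
$$A=\Phi_{\ln D^\ell\oplus t'}(q')-\Phi_{\ln D^\ell\oplus t'}(q^\ell).$$
Let $A'$ be the same difference with $D^\ell$ replaced by $Y^{\ell+1}$ if $\ell<L$, and by $Y$ if $\ell=L$. In the first case, Lemma 8 and Step 1 give $\mathbb EA'=Mg_{\ell+1}$. In the second, $A'\ge0$ by Lemma 3(a).

The replacement changes each log-disutility by at most $N^4\sigma_\ell$. By Lemma 7, $|A-A'|\le N^5\sigma_\ell\|q'-q^\ell\|$. Therefore
$$\mathbb EA\ge Mg_{\ell+1}-N^5\sigma_\ell\delta_\ell.\tag{12}$$

*Step 3: movement of the prices produces gain.* By (4), $V=A+Z$, where $Z=\lambda_\ell\langle\kappa,q'-q^\ell\rangle$. Condition on everything that precedes the draw of $\kappa$. Then $A$ is fixed and $Z$ is symmetric.

Averaging over all signs except the one at a largest coordinate of $q'-q^\ell$, Jensen's inequality gives $\mathbb E_\kappa|Z|\ge\lambda_\ell\|q'-q^\ell\|$. By symmetry,
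$$\mathbb E_\kappa\max\{V,0\}\ge A\qquad\text{and}\qquad\mathbb E_\kappa\max\{V,0\}\ge\tfrac12\big(A+\mathbb E_\kappa|Z|\big).$$
For the second inequality, pair $\kappa$ with $-\kappa$ and keep only the term with $Z\ge0$. Taking expectations and using (11), we get
$$g_\ell+\sigma_\ell^2\ge\mathbb EA,\qquad2(g_\ell+\sigma_\ell^2)\ge\mathbb EA+\lambda_\ell\delta_\ell.\tag{13}$$

*Step 4: induction over the levels.* By (5), $\lambda_\ell-N^5\sigma_\ell\ge\frac14N^6\sigma_\ell$. The second inequality in (13), together with (12) and $g_{\ell+1}\ge0$, yields
$$N^5\sigma_\ell\delta_\ell\le\frac8N\,(g_\ell+\sigma_\ell^2).\tag{14}$$
The first inequality in (13), together with (12) and (14), then yields
$$Mg_{\ell+1}\le\Big(1+\frac8N\Big)(g_\ell+\sigma_\ell^2).$$
Set $h_\ell=M^\ell(g_\ell+\sigma_\ell^2)$. By (5), for $\ell<L$,
$$h_{\ell+1}\le(1+8/N)\,h_\ell+N^{-24}.$$

To start the induction, apply Lemma 8 to the first phase. By (4) and (10), $Mg_1\le5\ln N+2\,\mathbb E\|t^1\|$. This phase contains an expected $M^\ell$ rehearsals of level $\ell$. Hence
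$$\mathbb E\|t^1\|_2^2=m\sum_{\ell=1}^LM^\ell\lambda_\ell^2\le NL\cdot N^{-12}\le1,$$
and so $h_1\le5\ln N+3$.

Since $L\le N/8$ and $N\ge2^{11}$, every level satisfies
$$h_\ell\le e\,(5\ln N+4)\le N/8.$$
Substituting this into (14) gives $N^5\sigma_\ell\delta_\ell\le M^{-\ell}=N^{24}\sigma_\ell^2$. Thus $\delta_\ell\le N^{19}\sigma_\ell$. ∎

## 6 Fresh Digits Remove Cycles

**Proof of Lemma 6.** Call a subgraph of $\Gamma$ a *candidate* if it has rank exactly $s$ and each of its edges lies on one of its cycles. Every $\zeta$-flat subgraph of rank at least $s$ contains a $\zeta$-flat candidate. To find one, delete edges until the rank is $s$, and then delete all edges that lie on no cycle.

Fix a candidate and a maximal forest in it, and condition on the entries of $D$ on the forest. Each of the $s$ other edges closes a cycle with the forest. Flatness of that cycle confines the log-disutility of the edge to an interval of length $2\zeta$. These $s$ variables are independent. Hence the candidate is $\zeta$-flat with probability at most $(2\zeta/\sigma)^s$.

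It remains to count the candidates in two ways.

*There are at most $8^r$ candidates.* Repeatedly delete from $\Gamma$ the nodes of degree at most one. Then repeatedly suppress a node of degree two by merging its two edges, allowing loops and parallel edges, and stopping in a component that has become a single loop. The resulting multigraph has rank $r$.

Each of its components is a single loop or has minimum degree at least three. A component of the second kind with $E$ edges has at most $2E/3$ nodes, so its rank is at least $E/3$. The multigraph therefore has at most $3r$ edges.

Each edge of the multigraph stands for a path or a cycle in $\Gamma$, and every cycle of $\Gamma$ is a union of these pieces. The same holds for every candidate. There are at most $2^{3r}$ such unions.

*There are at most $(nm)^{2k+2s}$ candidates.* Let a candidate have $E$ edges. Each of its non-isolated nodes has degree at least two. It thus has at most $E/2$ such nodes on the larger side of the bipartition, and at most $k$ on the smaller side. Hence $s\ge E-(k+E/2)$, that is, $E\le2k+2s$. Every non-empty set of at most $2k+2s$ edges can be listed, with repetitions, as a sequence of exactly $2k+2s$ edges.

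A union bound over the candidates completes the proof. ∎

## 7 Compensating for the Tilt

**Proof of Lemma 4.** The phase of level $a\le\ell$ in Step 4 of Algorithm 1 generates an expected $M^{\ell-a+1}$ rehearsals of level $\ell$. The sum over $a$ is at most $2M^\ell$.

Condition on the tree of calls. Each coordinate of the tilt then evolves as a sum of independent symmetric steps, with one step of size $\lambda_\ell$ for each rehearsal of level $\ell$. By (5), the expected sum of the squared step sizes is at most
$$\sum_{\ell=1}^L2M^\ell\lambda_\ell^2\le2LN^{-12}.$$
Apply Kolmogorov's maximal inequality, average over the tree, and take a union bound over the coordinates. The probability that some tilt has norm above $N^{-4}$ is at most $m\cdot2LN^{-12}\cdot N^8\le N^{-2}$.

Now fix $\omega$ with $\|t^*\|\le N^{-4}$. In both experiments the entries of $D$ are then independent, so we compare them one at a time. Let $\psi$ be the density of $d_{ij}$, extended by zero outside $(0,1]$. It is unimodal and bounded by $\phi$, so its variation on the real line is at most $2\phi$.

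The density of $\ln d_{ij}$ is $u\mapsto e^u\psi(e^u)$. Its variation equals that of $x\mapsto\min\{x,1\}\,\psi(x)$ on $(0,\infty)$, which is at most $3\phi$. Translating a function by $h$ changes it in $L^1$ by at most $|h|$ times its variation. Hence the laws of $d_{ij}e^{-t^*_j}$ and $d_{ij}$ are within total variation distance $\frac32\phi N^{-4}$.

Averaging $\psi$ over intervals of length $\sigma_1$ changes it in $L^1$ by at most $2\phi\sigma_1$. The two laws of $D_{ij}$ are therefore within distance
$$\tfrac32\phi N^{-4}+\phi\sigma_1\le2\phi N^{-4}.$$
Summing over the $nm$ entries gives at most $2N^{-2}$. The law of $\omega$ is the same in both experiments, and the excluded values of $\omega$ have probability at most $N^{-2}$. ∎

## 8 Concluding Remarks

For smooth disutilities and arbitrary budgets, an exact competitive allocation of chores can be found with high probability in quasi-polynomial time. We have not optimized the constants in the exponent, and the algorithm as stated is not intended for practical use. Three questions remain.

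**Polynomial time.** Each level of the recursion costs a polynomial factor and reduces the rank only by a logarithmic factor. We do not know whether a smoothed polynomial algorithm exists for all $n$ and $m$.

**Algorithms used in practice.** Our analysis relies on rehearsals. It does not cover plain iteration of the price update or the greedy Frank–Wolfe method of [CKMN24]. Do these methods satisfy a comparable bound?

**Other distributions and economies.** Unimodality is used only in Section 7, to bound the variation of the densities. It would be interesting to allow arbitrary bounded densities, and to treat mixtures of goods and chores.
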